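\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Hubs and small deviations]{Hubs are optimal for small upper tail deviations\\ in sparse random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ be a fixed $r$-uniform hypergraph of maximum degree $\Delta\ge2$, and let $n^{-1/(\Delta+1)}\ll p\ll1$. We study the probability that the number of copies of $H$ in the random hypergraph $G^{(r)}_{n,p}$ is at least $1+\delta$ times its mean.

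We prove that for every such $H$ and every fixed $\delta\le1$, planting a hub is optimal, so that the large deviation rate is given by an independence polynomial. The constant $1$ cannot be replaced by any number larger than $\mathrm e$. For $r=3$ we find the exact range: a hub is optimal for all $H$ if and only if $\delta\le256/81$. We also show that a hub is optimal whenever it needs at most $p^\Delta n/(r(r-1))$ vertices, and we construct hypergraphs showing that this bound is tight up to a factor $2+o(1)$ as $r\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Upper tails in random graphs}

Let $X_H$ count the copies of a fixed graph $H$ in $G_{n,p}$. The upper tail problem, popularized by Janson and Ruci\'nski \cite{JR}, is to estimate $\PP(X_H\ge(1+\delta)\EE X_H)$ for fixed $\delta>0$. The work of Chatterjee and Varadhan \cite{CV}, Chatterjee and Dembo \cite{CD}, Harel, Mousset and Samotij \cite{HMS} and others reduces it, in a wide range of $p$, to a variational problem.

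For sparse random graphs, that problem was solved by Lubetzky and Zhao \cite{LubZ} for cliques and by Bhattacharya, Ganguly, Lubetzky and Zhao \cite{BGLZ} in general. When $H$ is connected, the cheapest way to create the extra copies is to plant either a clique or a \emph{hub}, which is a set of vertices together with all edges meeting it.

\subsection{Random hypergraphs}

Now let $H$ be an $r$-uniform hypergraph (an \emph{$r$-graph}), and let $X_H$ count its copies in the binomial random $r$-graph $G^{(r)}_{n,p}$. Liu and Zhao \cite{LZ} found the rate for cliques and for one $3$-graph on six vertices. They also showed that, for large $\delta$, cliques and hubs can be beaten by ``mixed hubs'' that involve several scales, and they conjectured a general formula in terms of these. Cook, Dembo and Pham \cite{CDP} extended the range of $p$ in the reduction to the variational problem. Cook and Nguyen \cite{CN} confirmed the conjecture for further families, including balanced complete $r$-partite $r$-graphs, long tight cycles and the Fano plane, and proved a lower bound on the rate for $r$-graphs with certain covering properties.

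These determinations of the rate use the structure of the particular $H$. We show that the structure of $H$ is not needed until $\delta$ exceeds an absolute constant.

Let $\Delta$ be the maximum degree of $H$, let $V^\star$ be the set of vertices of degree $\Delta$, and let $m=|V^\star|$. Call $I\subseteq V^\star$ \emph{independent} if no edge of $H$ contains two vertices of $I$, and put
\[
P_H(\theta)=\sum_{I\text{ independent}}\theta^{|I|}=1+m\theta+\cdots.
\]

\begin{theorem}\label{thm:main}
Fix $r\ge2$, an $r$-graph $H$ with $\Delta\ge2$, and $\delta>0$. Let $\theta>0$ solve $P_H(\theta)=1+\delta$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\delta\le1$;
\item[(b)] $\theta\le\frac1{r(r-1)}$, which is the case whenever $m\ge r(r-1)\delta$;
\item[(c)] $r=3$ and $\delta\le256/81$.
\end{enumerate}
Then for $n^{-1/(\Delta+1)}\ll p\ll1$,
\begin{equation}\label{eq:hub}
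\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)=\exp\left(-\Bigl(\frac{\theta}{(r-1)!}+o(1)\Bigr)n^rp^\Delta\log(1/p)\right).
\end{equation}
\end{theorem}

In this range of $p$, part (a) gives the rate of the event $X_H\ge2\EE X_H$ explicitly for every uniform hypergraph with $\Delta\ge2$. Part (b) says that, for given $r$ and $\delta$, every exception to \eqref{eq:hub} has a bounded number of vertices of maximum degree. The next theorem shows how far the three conditions can be relaxed.

\begin{theorem}\label{thm:sharp}
For $n^{-1/\Delta}\ll p\ll1$, formula \eqref{eq:hub} is false in the following cases.
\begin{enumerate}
\item[(i)] $H=K^{(r)}_{r+1}$ and $\delta>(1+1/r)^{r+1}$.
\item[(ii)] For each large $r$, a certain connected regular $r$-graph $H$ and a certain $\delta$, for which $r^2\theta\to2$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is the clique construction of \cite{LZ}. It shows that $256/81=(4/3)^4$ is optimal in (c), and that (a) is optimal up to a factor $\mathrm e$. Part (ii) shows that (b) is asymptotically optimal up to a factor $2$.

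To prove Theorem \ref{thm:main}, we bound the $H$-density by a weighted sum over labelings of $H$ of the kind introduced in \cite{LZ}. We do not classify these labelings. Instead we charge each connected piece of a labeling to its vertices, and show that no vertex receives more than it would from a hub of the same cost. This is done by exposing the labels in an adaptive order.

\subsection{Organization}

Section \ref{sec:var} sets up the variational problem. Section \ref{sec:lab} introduces weighted labelings and proves Theorem \ref{thm:sharp}. The lower bounds for (a) and (b) are in Section \ref{sec:gen}, and the one for (c) is in Section \ref{sec:three}. Appendix \ref{app} contains the reduction from weighted hypergraphs to labelings.

\section{The variational problem}\label{sec:var}

\subsection{Notation}

Throughout, $H=(V,E)$ is a fixed simple $r$-graph with $\Delta\ge2$. Integrals with no measure indicated are averages over a finite set. For a symmetric function $W\colon[n]^r\to[0,\infty)$ and $F\subseteq E$, let $t(F,W)=\int\prod_{e\in F}W(x_e)$, averaged over $x\in[n]^V$, and let $t(H,W)=t(E,W)$. The total mass of a measure $\mu$ is $|\mu|$. We abbreviate
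\[
\Lambda=\frac1{r!}\,n^rp^\Delta\log(1/p).
\]

\subsection{The variational problem and its solution}

A \emph{weighted $r$-graph} is a function $G\colon\binom{[n]}r\to[0,1]$. We also view it as a symmetric function on $[n]^r$ that vanishes on tuples with a repeated entry. Let $I_p(z)=z\log\frac zp+(1-z)\log\frac{1-z}{1-p}$ and $I_p(G)=\sum_{S\in\binom{[n]}r}I_p(G(S))$, and define
\[
\phi(H,n,p,\delta)=\inf\{I_p(G):t(H,G)\ge(1+\delta)p^{|E|}\}.
\]

\begin{theorem}[Cook--Dembo--Pham {\cite[Theorem 1.1 and (1.7)]{CDP}}]\label{thm:cdp}
If $\delta>0$ is fixed and $n^{-1/(\Delta+1)}\ll p<1$, then
\[
-\log\PP\bigl(t(H,G^{(r)}_{n,p})\ge(1+\delta)p^{|E|}\bigr)\ge(1-o(1))\,\phi(H,n,p,\delta-o(1)).
\]
\end{theorem}

We solve the variational problem in a slightly wider range of $p$.

\begin{theorem}[Solution for small deviations]\label{thm:var}
Suppose that (a), (b) or (c) of Theorem \ref{thm:main} holds, and that $n^{-1/\Delta}\ll p\ll1$. Then $\phi(H,n,p,\delta)=(r\theta+o(1))\Lambda$.
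\end{theorem}

\subsection{Planting}

\begin{lemma}\label{lem:plant}
Fix $x>0$ and $\delta'>\delta$, and let $n^{-1/\Delta}\ll p\ll1$. Let $G_0$ be an $r$-graph on $[n]$ with $(x+o(1))n^rp^\Delta/r!$ edges. Suppose that conditioning on $G_0\subseteq G^{(r)}_{n,p}$ multiplies $\EE X_H$ by at least $1+\delta'$. Then $\phi(H,n,p,\delta)$ and $-\log\PP(X_H\ge(1+\delta)\EE X_H)$ are both at most $(x+o(1))\Lambda$.
\end{lemma}

\begin{proof}
For $\phi$, use weight $1$ on $G_0$ and weight $p$ elsewhere. For the probability, note that $X_H\le p^{-|E|}\EE X_H$ always holds. Hence the tail event has conditional probability at least $(\delta'-\delta)p^{|E|}$.
\end{proof}

Take a hub on $\lceil\theta'p^\Delta n\rceil$ vertices, so that $x=r\theta'$. For an independent set $I$, the injections $V\to[n]$ that send exactly $I$ into the hub form a fraction $(1+o(1))(\theta'p^\Delta)^{|I|}$ of all injections, and each uses $\Delta|I|$ planted edges. So the mean is multiplied by at least $P_H(\theta')-o(1)$. Letting $\theta'\downarrow\theta$ bounds both quantities in Lemma \ref{lem:plant} by $(r\theta+o(1))\Lambda$.

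\begin{proof}[Proof of Theorem \ref{thm:main}, given Theorem \ref{thm:var}]
The hub gives the lower bound on the probability. For fixed $\delta''<\delta$ and large $n$, the tail event implies $t(H,G^{(r)}_{n,p})\ge(1+\delta'')p^{|E|}$. Conditions (a)--(c) persist when $\delta$ decreases. Apply Theorems \ref{thm:cdp} and \ref{thm:var}, and let $\delta''\uparrow\delta$.
\end{proof}

\section{Labelings and constructions}\label{sec:lab}

\subsection{Weighted labelings}

A mixed hub in \cite{LZ} is a box whose sides have order $p^{t_1\Delta}n,\dots,p^{t_r\Delta}n$, where $t_1+\dots+t_r=1$. The following definition keeps only the exponents and the volumes of such boxes, and allows a small error.

\begin{definition}
Let $0<\tau<1/10$. A \emph{$\tau$-profile} consists of
\begin{itemize}
\item a finite set $\Omega$ of labels with a distinguished label $0$, and a number $0<\eta\le\tau$;
\item \emph{heights} $h\colon\Omega\to[0,\infty)$ with $h(0)=0$ and $h(\omega)\ge\eta/\tau$ for $\omega\ne0$;
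\item a symmetric measure $\mu$ on $\Omega^r$ that is supported on \emph{admissible} tuples, meaning those with $|h(\omega_1)+\dots+h(\omega_r)-1|\le\eta$.
\end{itemize}
A \emph{labeling} is a map $f\colon V\to\Omega$ that is $0$ outside $V^\star$. Writing $\supp f=\{v:f(v)\neq0\}$, we put
\[
w(f)=\prod_{e\in E:\ e\cap\supp f\ne\emptyset}\mu(f|_e)^{1/\Delta},\qquad Z(\mu)=\sum_fw(f).
\]
\end{definition}

\begin{prop}[Reduction to labelings]\label{prop:red}
Fix $x>0$ and $0<\tau<1/10$, and let $p$ be sufficiently small. For every weighted $r$-graph $G$ with $I_p(G)\le x\Lambda$ there is a $\tau$-profile with $|\mu|\le x+\tau$ and $t(H,G)\le(Z(\mu)+\tau)p^{|E|}$.
\end{prop}

This is proved in Appendix \ref{app}. The main work is the next inequality.

\begin{prop}[Labeling inequality]\label{prop:ineq}
Let $\theta>0$. Suppose that (a) $m\theta\le1$, or (b) $\theta\le\frac1{r(r-1)}$, or (c) $r=3$ and $m\theta\le256/81$. If $\tau$ is small in terms of $H$, then every $\tau$-profile with $|\mu|\le r\theta$ satisfies
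\[
Z(\mu)\le(1+O_H(\tau))P_H(\theta).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The hub gives the upper bound. For the lower bound, let $x<r\theta'<r\theta$. Since $m\theta\le\delta$, Proposition \ref{prop:ineq} applies to $\theta'$. For small fixed $\tau$ and large $n$, every $G$ with $I_p(G)\le x\Lambda$ therefore has
\[
p^{-|E|}t(H,G)\le(1+O_H(\tau))P_H(\theta')+\tau<1+\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

In each case we apply Lemma \ref{lem:plant} with some $x<r\theta$.

(i) Here $\Delta=r$ and $r\theta=r\delta/(r+1)$. A clique on $\lceil x^{1/r}pn\rceil$ vertices multiplies the mean by at least $1+x^{(r+1)/r}-o(1)$. So any $x>\delta^{r/(r+1)}$ works. Finally, $\delta^{r/(r+1)}<r\theta$ exactly when $\delta>(1+1/r)^{r+1}$.

(ii) We arrange that a planted clique can be used in exponentially many ways, while $H$ has few independent sets. Let
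\[
b=\lfloor(r-1)/2\rfloor,\qquad k=r+5,\qquad\ell=2r+1.
\]
The $r$-subsets of $\mathbb Z_k$ form $\Theta(r^4)$ rotation orbits of size $k$. Let $J$ be a union of $k(\ell k-2)=O(r^3)$ of these orbits. It is regular of degree $d_J=rk(\ell k-2)$.

The vertex set of $H$ is $Q\cup([\ell]\times[b]\times\mathbb Z_k)$, where $|Q|=r-2b\in\{1,2\}$. Put a copy of $J$ on each \emph{block} $\{i\}\times\{j\}\times\mathbb Z_k$. For all $i<i'$ and $a,a'\in\mathbb Z_k$, add the \emph{linking edge}
\[
Q\cup\{(i,j,a),(i',j,a'):j\in[b]\}.
\]
There are $\binom\ell2k^2=r\ell k^2$ linking edges, and $d_J+(\ell-1)k=r\ell k^2$. So $H$ is connected and regular, with $\Delta=r\ell k^2$. Any two vertices with different first coordinates lie in a linking edge, and hence
\begin{equation}\label{eq:few}
P_H(\theta)\le2\theta+\ell(1+\theta)^{bk}.
\end{equation}

Define $c$ by $c^k=(1+r^{-1/2})/b$. Take disjoint $S_1,S_2\subseteq[n]$ with $|S_1|\sim cp^{\Delta/r}n$ and $|S_2|\sim r^{-5}p^{\Delta(1-2/r)}n$. Plant all $r$-subsets of $S_1$, and all $r$-sets with two vertices in $S_1$ and one in $S_2$. Then
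\[
x=c^r+3\binom r3c^2r^{-5},\qquad\text{so that } rx\to2\text{ as }r\to\infty.
\]

Choose one block for each $i\in[\ell]$, in one of $b^\ell$ ways. Send the chosen blocks into $S_1$, one vertex of $Q$ into $S_2$, and all other vertices outside $S_1\cup S_2$. These injections form a fraction asymptotic to $c^{\ell k}r^{-5}p^{\Delta+\Delta(\ell k-2)/r}$ of all injections. They send the linking edges and the edges of the chosen blocks to planted edges, and the number of such edges is $\Delta+\ell kd_J/r=\Delta+\Delta(\ell k-2)/r$. So, for large $r$ and then large $n$, the mean is multiplied by at least
\[
\tfrac12b^\ell c^{\ell k}r^{-5}=\tfrac12r^{-5}(1+r^{-1/2})^{2r+1}>\mathrm e^{\sqrt r}.
\]
Set $\theta=x/(r-1)$ and $\delta=P_H(\theta)-1$. Then $x<r\theta$ and $r^2\theta\to2$. By \eqref{eq:few} we have $\delta=O(r)$, so Lemma \ref{lem:plant} applies. \qed

\section{The lower bound for general hypergraphs}\label{sec:gen}

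In this section and the next, $\tau$ is small in terms of $H$. We write $\alpha\la\beta$ for $\alpha\le(1+O_H(\tau))\beta$, and $\alpha\approx\beta$ if this holds in both directions. All inductions have at most $m$ steps, so these errors stay of order $\tau$.

\subsection{Preliminaries}

Two vertices are \emph{adjacent} if they lie in a common edge. A \emph{cluster} is a labeling of positive weight whose support is nonempty and connected under adjacency.

\begin{lemma}[Charging]\label{lem:charge}
Suppose that numbers $c(f,v)\ge0$ are given for all clusters $f$ and all $v\in\supp f$. If $\sum_vc(f,v)\ga1$ for each $f$, and $\sum_fc(f,v)w(f)\la\theta$ for each $v$, then $Z(\mu)\la P_H(\theta)$.
\end{lemma}

\begin{proof}
A labeling of positive weight splits into clusters $f_1,\dots,f_k$ with pairwise nonadjacent supports. Its weight is $\prod_iw(f_i)\la\prod_i\sum_vc(f_i,v)w(f_i)$. In each term of the expanded product, the chosen vertices form an independent set $I$. Summing over labelings gives
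\[
Z(\mu)\la\sum_I\prod_{v\in I}\sum_fc(f,v)w(f)\la P_H(\theta).\qedhere
\]
\end{proof}

We estimate sums over clusters by exposing one vertex at a time. For later use, we allow each edge $e$ to have its own symmetric measure $\mu_e$ on admissible tuples, which replaces $\mu$ in the definition of $w(f)$.

A \emph{state} $\xi$ consists of the following:
\begin{itemize}
\item a set of \emph{exposed} vertices that contains $V\setminus V^\star$;
\item labels on the exposed vertices, which are $0$ outside $V^\star$ and are not all $0$;
\item a set of \emph{active} edges that contains every edge with a nonzero exposed label.
\end{itemize}
The state is \emph{standard} if no other edge is active. A \emph{completion} of $\xi$ is a cluster that agrees with the exposed labels and whose support meets every active edge. Let $Z(\xi)$ be the total weight of the completions. States with no completion satisfy all our bounds trivially, and we disregard them.

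Let $\mu_e^\xi$ be the restriction of $\mu_e$ to the tuples that agree with the exposed labels on $e$. Put
\[
w(\xi)=\prod_{e\text{ active}}|\mu_e^\xi|^{1/\Delta},\qquad
\bar\mu_e=\begin{cases}\mu_e^\xi/|\mu_e^\xi|&\text{if $e$ is active,}\\ \mu_e^\xi&\text{otherwise.}\end{cases}
\]
For an unexposed vertex $a$, the state $\xi^{a,\omega}$ is obtained by giving $a$ the label $\omega$ and, if $\omega\ne0$, activating the edges through $a$. Thus $Z(\xi)=\sum_\omega Z(\xi^{a,\omega})$.

The vertex $a$ has degree exactly $\Delta$. So for any functions $g_e\colon\Omega\to[0,\infty)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_\omega w(\xi^{a,\omega})\prod_{e\ni a}g_e(\omega)^{1/\Delta}\le w(\xi)\prod_{e\ni a}M_e^{1/\Delta},
\end{equation}
where
\[
M_e=\begin{cases}\int g_e(\omega_a)\,d\bar\mu_e&\text{if $e$ is active,}\\[2pt] g_e(0)+\int_{\omega_a\ne0}g_e(\omega_a)\,d\bar\mu_e&\text{otherwise.}\end{cases}
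\]
This is the usual inductive step in the proof of Finner's inequality \cite{Fin}. Our gain comes from the choice of $a$ and $g_e$. Taking $g_e\equiv1$ gives
\begin{equation}\label{eq:free}
\sum_\omega w(\xi^{a,\omega})\le w(\xi)\qquad\text{if all edges through $a$ are active.}
\end{equation}

Consider an edge $e$ with a nonzero exposed label. Its \emph{gap} $\gamma_e$ is $1$ minus the sum of its exposed heights, and $e$ is \emph{open} if $\gamma_e>\eta$. Take any admissible tuple that agrees with $\xi$ on $e$.
\begin{itemize}
\item If $e$ is not open, all unexposed labels are $0$, because nonzero heights exceed $2\eta$.
\item If $e$ is open, the unexposed heights have a positive sum. This sum is at least $\eta/\tau$ and is within $\eta$ of $\gamma_e$, so it is $\approx\gamma_e$.
\end{itemize}
If no edge is open, then by connectivity the only possible completion is the extension by zeros. Hence
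\begin{equation}\label{eq:stop}
Z(\xi)\le w(\xi)\qquad\text{if no edge is open.}
\end{equation}

\subsection{Two exposure lemmas}

\begin{lemma}\label{lem:mass}
If $\mu_e=\mu$ for all $e$ and $|\mu|\le r/m$, then $Z(\xi)\la w(\xi)$ for every standard state $\xi$.
\end{lemma}

\begin{proof}
We induct on the number of unexposed vertices. By \eqref{eq:stop} and \eqref{eq:free}, we may assume that some edge is open and that every unexposed vertex lies in an inactive edge.

For an edge $e$ with an unexposed vertex $a$, let $\lambda_e=\int h(\omega_a)\,d\bar\mu_e$. By symmetry, $\lambda_e$ does not depend on the choice of $a$. If $e$ is inactive, then $\lambda_e\le(1+\eta)|\mu|/r\le(1+\eta)/m$. Let $\lambda=\max_e\lambda_e$. Induction and \eqref{eq:holder} with $g_e=h$ give
\begin{equation}\label{eq:mean}
\sum_{f\text{ completing }\xi}h(f(a))\,w(f)\la\lambda\,w(\xi)\qquad\text{for every unexposed }a.
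\end{equation}

Suppose first that $\lambda\le(1+\eta)/m$. Since some edge is open, each completion is nonzero at some unexposed vertex. An inactive edge through that vertex then has total height at least $1-\eta$, all of it on unexposed vertices. Summing \eqref{eq:mean} over all unexposed $a$ gives $Z(\xi)\la m\lambda\,w(\xi)\la w(\xi)$.

Otherwise $\lambda=\lambda_e$ for an active edge $e$, which must be open. If $e$ has $k$ unexposed vertices, then $k\lambda\approx\gamma_e$. Summing \eqref{eq:mean} over these $k$ vertices gives $\gamma_eZ(\xi)\la k\lambda\,w(\xi)\la\gamma_e\,w(\xi)$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\xi$ be a state in which $|\mu_e^\xi|\le1/(r-1)$ for every inactive edge $e$. Then $Z(\xi)\le w(\xi)$.
\end{lemma}

\begin{proof}
The hypothesis persists when vertices are exposed, so we may induct as before. By \eqref{eq:stop}, assume that some edge is open. Let $a_1,\dots,a_k$ be its unexposed vertices, so $k\le r-1$. Let $\beta_i\Delta$ be the number of inactive edges through $a_i$, and order the vertices so that $\beta_1\le\dots\le\beta_k$.

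Let $\xi_i$ be obtained by giving $a_1,\dots,a_i$ the label $0$. Then $Z(\xi_k)=0$. We show for $i=k,\dots,1$ that
\[
Z(\xi_{i-1})\le\Bigl(\frac{k-i+1}{r-1}\Bigr)^{\beta_i}w(\xi_{i-1}).
\]
The preceding step and the ordering give $Z(\xi_i)\le(\frac{k-i}{r-1})^{\beta_i}w(\xi_i)$. For the states in which $a_i$ receives a nonzero label, we use the induction hypothesis. Now apply \eqref{eq:holder} to $a_i$ in the state $\xi_{i-1}$, with $g_e(0)=\frac{k-i}{r-1}$ for inactive $e$ and all other values equal to $1$. This proves the displayed bound, and $i=1$ gives the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ineq}(a) and (b)}

For $v\in V^\star$ and $\omega\ne0$, let $\xi_{v,\omega}$ be the standard state in which $v$ has label $\omega$ and the rest of $V^\star$ is unexposed. Then $w(\xi_{v,\omega})\le\mu(\omega_1=\omega)$. Lemma \ref{lem:mass} applies in case (a), and Lemma \ref{lem:order} applies in case (b). Summing over clusters, we get
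\[
\sum_fh(f(v))\,w(f)=\sum_{\omega\ne0}h(\omega)Z(\xi_{v,\omega})\la\int h(\omega_1)\,d\mu\la\frac{|\mu|}r\le\theta.
\]
Every cluster has total height at least $1-\eta$. Lemma \ref{lem:charge} with $c(f,v)=h(f(v))$ completes the proof. \qed

\section{The sharp range for 3-graphs}\label{sec:three}

We now prove Proposition \ref{prop:ineq}(c).

\subsection{Normalization}

Write $\mu=\mu'+y\nu$, where $\mu'$ is the part of $\mu$ on triples with exactly one nonzero entry and $\nu$ is a probability measure. If a cluster uses such a triple, then it has a height of at least $1-\eta$, and so its support is a single vertex. The clusters supported on $\{v\}$ have total weight $|\mu'|/3$, and we give them charge $1$. It remains to charge the other clusters so that each vertex receives $\la y/3$. We may assume that $y>0$.

Each cluster lies in one component of $H$, and passing to a component does not increase $m$. So we may assume that $H$ is connected, and we have
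\[
y\le Y:=\frac{256}{27m}.
\]
Call an edge \emph{outer} if it is not contained in $V^\star$. From now on, $w$ and $Z$ refer to the measures
\[
\mu_e=\tfrac32\nu\quad\text{for outer }e,\qquad\mu_e=\nu\quad\text{otherwise.}
\]
The clusters are now exactly the original clusters with at least two vertices in their support. Every edge that meets the support meets it in at least two vertices.

Suppose that $s\Delta$ edges meet the support of a cluster $f$, and that $d\Delta$ of them are outer. The original weight of $f$ is $y^s(2/3)^dw(f)$. Counting incidences gives
\begin{equation}\label{eq:count}
\sum_vh(f(v))\approx s,\qquad 2s\le m,\qquad 3s-d\le m.
\end{equation}

In a state $\xi$, call an edge \emph{fresh} if it has no exposed vertex, and let $\varphi(\xi)\Delta$ be the number of fresh edges. Since $\nu(\omega_1=0)\le1/3$, an inactive edge $e$ satisfies, for each unexposed $a\in e$,
\begin{equation}\label{eq:inactive}
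\begin{aligned}
|\mu_e^\xi|&=1,&\textstyle\int h(\omega_a)\,d\mu_e^\xi&\approx1/3&&\text{if $e$ is fresh,}\\
|\mu_e^\xi|&\le1/2,&\textstyle\int h(\omega_a)\,d\mu_e^\xi&\la1/4&&\text{otherwise.}
\end{aligned}
\end{equation}

A label is \emph{big} if its height exceeds $1/2+2\eta$, and \emph{small} if it is nonzero and not big. In an admissible triple with a big label, the other two heights sum to less than $1/2-\eta$. A triple is \emph{flat} if all three of its labels are small.

\begin{lemma}\label{lem:size}
Let $m\ge6$, and let $f$ be a cluster with $s>1$. Then $s\ge3/2$. If $f$ has a big label, then $s\ge2$.
\end{lemma}

\begin{proof}
Let $S=\supp f$. If every edge meeting $S$ lies in $S$, then $S=V$ and $s=m/3\ge2$. So assume that some edge meets $S$ in exactly two vertices. One of these has height $\ga1/2$. As $s>1$, some edge meeting $S$ avoids that vertex, so $s\ga3/2$ by \eqref{eq:count}. Since $s\Delta$ is an integer, $s\ge3/2$.

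Suppose that $f(v)$ is big and $s<2$. Every vertex of $S'=S\setminus\{v\}$ then shares an edge with $v$, and so has height less than $1/2-\eta$. Let $k=(s-1)\Delta$, so that $1\le k<\Delta$. The $k$ edges that meet $S$ and avoid $v$ must lie inside $S'$. Two vertices of such an edge have total height more than $1/2$, so they do not form an edge with $v$.

Counting degrees gives $|S'|\Delta<3k+2\Delta$, where the inequality is strict because of the edge that meets $S$ in two vertices. So either $|S'|=3$ and $k=1$, or $|S'|=4$ and $3k>2\Delta\ge2k+2$, which forces $k\ge3$. In both cases the $k$ edges cover all pairs in $S'$. Hence each edge through $v$ contains only one vertex of $S'$, and $|S'|\Delta\le3k+\Delta$. This contradicts $\Delta\ge2$ in the first case and $k<\Delta$ in the second.
\end{proof}

\subsection{Refined exposure}

If a completion $f$ of $\xi$ has a big label, let $D_\xi(f)=(2/3)^k$, where $k\Delta$ is the number of edges that are inactive in $\xi$ and flat in $f$. Otherwise let $D_\xi(f)=1$. Exposing a vertex does not decrease $D_\xi(f)$. Put $Z^*(\xi)=\sum_fD_\xi(f)w(f)$, summed over completions.

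\begin{lemma}\label{lem:76}
Every standard state satisfies $Z^*(\xi)\la(7/6)^{\varphi(\xi)}w(\xi)$.
\end{lemma}

\begin{proof}
We induct on the number of unexposed vertices. For the induction, we allow the active edges to carry arbitrary symmetric measures with the same support as $\nu$. Write $\varphi=\varphi(\xi)$. By \eqref{eq:stop}, assume that some edge is open.

We use the following observation repeatedly. If $b$ is the only unexposed vertex of an active edge, then either all completions have $f(b)=0$ or all have $f(b)\ne0$. In both cases $\sum_\omega w(\xi^{b,\omega})\le w(\xi)$, where the sum is over the labels that occur. The first case is immediate. The second follows from \eqref{eq:holder} with $g_e=1_{\omega\ne0}$, since all $|\bar\mu_e|\le1$. We say that $b$ can be exposed \emph{without loss}.

\smallskip
\emph{Case 1: some open edge has one unexposed vertex.} Expose that vertex without loss.

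\smallskip
In the remaining cases, every open edge has two unexposed vertices.

\smallskip
\emph{Case 2: some open edge has a small exposed label.} Take an open edge with the largest gap $\gamma$, so $\gamma\ga1/2$. Let $a,b$ be its unexposed vertices. By symmetry and \eqref{eq:inactive}, every edge $e$ that is not fresh has $\int h(\omega_c)\,d\bar\mu_e\la\gamma/2$ for each unexposed $c\in e$. For fresh edges this integral is $\approx\frac13\la\frac43\cdot\frac\gamma2$.

Suppose that a fresh edge $e_1$ contains both $a$ and $b$. It has total height $\approx1$ in every completion. As in \eqref{eq:mean}, every unexposed $c$ satisfies
\[
\sum_fh(f(c))D_\xi(f)w(f)\la\max\{\gamma/2,1/3\}\,(7/6)^\varphi w(\xi).
\]
Sum this over $c\in\{a,b\}$ if $\gamma/2\ge1/3$, and over $c\in e_1$ otherwise. The claim follows.

Suppose instead that there is no such edge. Let $a$ and $b$ lie in $\alpha\Delta$ and $\beta\Delta$ fresh edges, respectively. Once one of them is exposed, the other can be exposed without loss, and $\varphi$ drops by $\alpha+\beta$ in total. Apply \eqref{eq:holder} with $g_e=h$ to $a$ and to $b$, and add the results:
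\[
\gamma Z^*(\xi)\la\frac\gamma2\bigl((4/3)^\alpha+(4/3)^\beta\bigr)(7/6)^{\varphi-\alpha-\beta}w(\xi).
\]
The function $\frac12((4/3)^\alpha+(4/3)^\beta)(7/6)^{-\alpha-\beta}$ is convex, and its values at the corners of $[0,1]^2$ are $1,1,1,48/49$. So it is at most $1$ on this square.

\smallskip
\emph{Case 3: every open edge has a big exposed label.} Let $a,b$ be the unexposed vertices of one open edge. In every completion, neither has a big label and at least one has a small label. Let $\psi\Delta$ be the number of fresh edges that meet $\{a,b\}$.

When a vertex $c$ receives a small label, we may multiply the measure of each newly activated edge by $2/3$ on flat triples. This moves the factor belonging to that edge from $D_\xi(f)$ into $w(f)$. A triple that is not flat has at most two small entries. So after this change, the event that $\omega_c$ is small has $\bar\mu_e$-mass at most $\pi_e(\xi)$, where $\pi_e(\xi)=2/3$ if $e$ is fresh in $\xi$ and $\pi_e(\xi)=1/2$ otherwise.

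We may assume that $a$ lies in no more inactive edges than $b$ does. Fix an injection $e\mapsto e'$ from the inactive edges through $a$ to the inactive edges through $b$. In the state $\xi_0=\xi^{a,0}$, the label of $b$ must be small. Changing the measures at $b$, and using induction and \eqref{eq:holder}, we get
\[
Z^*(\xi_0)\la(7/6)^{\varphi-\psi}w(\xi_0)\prod_{e\ni a\text{ inactive}}\pi_{e'}(\xi_0)^{1/\Delta}.
\]
If $a$ receives a small label $\omega$, change the measures at $a$ and then expose $b$ without loss. By induction, the contribution to $Z^*(\xi)$ is $\la(7/6)^{\varphi-\psi}w(\xi^{a,\omega})$, computed with the changed measures.

Now apply \eqref{eq:holder} to $a$, with the changed measures. Take $g_e=0$ on big labels, $g_e(0)=\pi_{e'}(\xi_0)$ for inactive $e$, and all other values equal to $1$. This gives
\[
Z^*(\xi)\la(7/6)^{\varphi-\psi}w(\xi)\prod_{e\ni a\text{ inactive}}\bigl(\pi_e(\xi)+\pi_{e'}(\xi_0)\bigr)^{1/\Delta}.
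\]
Each sum equals $1$, $7/6$ or $4/3<(7/6)^2$, according as none, one or both of its terms equal $2/3$. The terms equal to $2/3$ come from distinct fresh edges meeting $\{a,b\}$. So the product is at most $(7/6)^\psi$.
\end{proof}

When few vertices remain, the factor $D_\xi$ is not needed.

\begin{lemma}\label{lem:few}
Let $\xi$ be a standard state. Suppose that at most four vertices are unexposed, or that five are unexposed and every open edge has a big exposed label. Then $Z(\xi)\le w(\xi)$.
\end{lemma}

\begin{proof}
By induction, \eqref{eq:stop} and \eqref{eq:free}, assume that some edge is open and that every unexposed vertex lies in an inactive edge. Let $f$ be a completion. An open edge contains an unexposed $a\in\supp f$, and an inactive edge through $a$ contains a second unexposed $a'\in\supp f$.

Under the second hypothesis there is a third such vertex. Indeed, otherwise $h(f(a))<1/2-\eta$ forces $h(f(a'))>1/2$. Then $a'$ lies in no open edge, and hence in no active edge. All $\Delta$ edges through $a'$ must therefore contain $a$. Together with the open edge, this gives $a$ degree more than $\Delta$, which is impossible.

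In either case at most two unexposed vertices lie outside $\supp f$, so every fresh edge meets $\supp f$. Declaring all fresh edges active therefore changes neither $Z(\xi)$ nor $w(\xi)$. By \eqref{eq:inactive}, Lemma \ref{lem:order} now applies.
\end{proof}

\begin{corollary}\label{cor:few}
Let $\xi$ be a standard state. Suppose that at most five vertices are unexposed, or that six are unexposed and no exposed label is big. Then $Z(\xi)\la(7/6)^{\varphi(\xi)}w(\xi)$.
\end{corollary}

\begin{proof}
Cases 1 and 2 in the proof of Lemma \ref{lem:76} are valid with $Z$ in place of $Z^*$. Case 3 either does not occur or is covered by Lemma \ref{lem:few}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ineq}(c)}

Put
\[
u=s-1,\qquad u_0=m/3-1,\qquad K=(7/6)^{u_0}.
\]
For $v\in\supp f$, let $D(f,v)=1$ if $m=6$, or if $m=7$ and $f(v)$ is small. Otherwise let $D(f,v)=D_{\xi_{v,f(v)}}(f)$. Define
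\[
\Psi(f,v)=\begin{cases}1&\text{if $m\le5$ or $u=0$,}\\ D(f,v)/K&\text{if $6\le m\le13$ and $u>0$,}\\ 2^{-u}&\text{if $m\ge14$.}\end{cases}
\]
We prove the two inequalities
\begin{align}
\sum_fh(f(v))\Psi(f,v)w(f)&\la1/3&&\text{for every }v\in V^\star,\label{eq:A}\\
\sum_vh(f(v))\Psi(f,v)&\ga Y^u(2/3)^d&&\text{for every cluster }f.\label{eq:B}
\end{align}
Given these, take $c(f,v)=h(f(v))\Psi(f,v)y^{-u}(3/2)^d$. The charges of each cluster sum to $\ga1$, and each vertex receives $\la y/3$ of the original weight. Lemma \ref{lem:charge} then finishes the proof.

\begin{proof}[Proof of \eqref{eq:A}]
We may assume that $v$ lies in the support of some cluster. Let $d_v\Delta$ be the number of outer edges through $v$. Counting incidences gives $3\varphi(\xi_{v,\omega})+3-d_v\le m$, so
\[
(7/6)^{\varphi(\xi_{v,\omega})}\le K(4/3)^{d_v}.
\]
By H\"older's inequality and the integrals in \eqref{eq:inactive},
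\[
\sum_{\omega\neq0}h(\omega)w(\xi_{v,\omega})\la\tfrac13(3/4)^{d_v}.
\]
It therefore suffices to show that $\sum_f\Psi(f,v)w(f)\la(4/3)^{d_v}w(\xi_{v,\omega})$, where the sum is over the completions of $\xi_{v,\omega}$.

For $m\le5$, use Lemma \ref{lem:few}. For $m\ge14$, halve the measures of the edges that avoid $v$ and use Lemma \ref{lem:order}.

For $6\le m\le13$, use Lemma \ref{lem:76} or Corollary \ref{cor:few}, after separating the clusters with $u=0$ as follows. Such a cluster is supported on $\{v,v'\}$, where $v'$ lies in exactly the same edges as $v$. Since $\Delta\ge2$, there is at most one such $v'$. If it exists, expose it first, using \eqref{eq:free}. In each resulting state, either no edge is open and \eqref{eq:stop} applies, or all completions have $u>0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:B}]
The case $u=0$, which includes $m=2$, follows from \eqref{eq:count}. So let $u>0$ and $m\ge3$. If $u>u_0$, then $d\ge3(u-u_0)$, and hence
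\begin{equation}\label{eq:beyond}
Y^u(2/3)^d\le Y^{u_0}(8Y/27)^{u-u_0},\qquad\text{where }8Y/27<1.
\end{equation}

For $3\le m\le5$, it suffices that $Y^u\le1+u$ on $[0,u_0]$. By convexity we only need to check $u=u_0$. This is trivial for $m=3$, and for $m=5$ we have $Y^{2/3}<1.54<5/3$. For $m=4$ it is the equality $(64/27)^{1/3}=4/3$.

For $m\ge14$, it suffices that $(2Y)^u\le1+u$ on $[0,m/2-1]$. This also follows by convexity, because
\[
(2Y)^{m/2-1}\le(19/m)^{m/2-1}\le(19/14)^6<7\le m/2.
\]

Finally let $6\le m\le13$, and put $\Sigma=\sum_vh(f(v))D(f,v)$. We need $\Sigma\ga KY^u(2/3)^d$. The following table gives $KY^u$, rounded up.
\[
\begin{array}{c|cccccccc}
m&6&7&8&9&10&11&12&13\\\hline
u=1/2&1.467&1.430&1.408&1.398&1.396&1.401&1.412&1.428\\
u=1&1.844&1.664&1.533&1.434&1.359&1.301&1.255&1.220\\
u=u_0&1.844&1.841&1.717&1.511&1.266&1.016&0.784&0.584
\end{array}
\]

Suppose that $m=6$ or that $f$ has no big label. Then $\Sigma\approx1+u$, and $u\ge1/2$ by Lemma \ref{lem:size}. The table gives $1+u\ge KY^u$ at $u=1/2$ and at $u=u_0$. Convexity covers the values in between, and \eqref{eq:beyond} covers $u>u_0$.

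In the remaining cases $f$ has a big label, so $u\ge1$ by Lemma \ref{lem:size}.

Suppose that $m=7$ and that $j$ vertices have big labels. No edge contains two of them, so at most $(s-j)\Delta$ edges are flat. Each height is $\la1$, and therefore
\[
\Sigma\ga s-j+j(2/3)^{s-j}.
\]
For $j\ge2$ this is at least $2$, which is enough. For $j=1$ it equals $u+(2/3)^u\ge5/3+0.72(u-1)$. This linear function exceeds $1.666$ at $u=1$ and $1.9$ at $u_0=4/3$. We conclude by convexity and \eqref{eq:beyond}.

Suppose that $m\ge8$. Let $k\Delta$ edges be flat, and let $k_v\Delta$ of them contain $v$. Then $k\le u$, $D(f,v)=(2/3)^{k-k_v}$ and $\sum_vh(f(v))k_v\approx k$. By Jensen's inequality,
\[
\Sigma\ga s(2/3)^{k-k/s}\ge\chi(u):=(1+u)(2/3)^{u^2/(1+u)}.
\]
The function $\chi$ is log-concave, with $\chi(1)>1.63$, $\chi(5/3)>1.74$ and $\chi(10/3)>1.53$. In particular $\chi>1.53$ on $[1,10/3]$. By the table, $\chi(u)\ge KY^u$ at $u=1$ and at $u=u_0$, and hence in between. For $u>u_0$, use \eqref{eq:beyond} together with $(\log\chi)'\ge\log(2/3)>\log(8Y/27)$.
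\end{proof}

\subsection{Speculations about higher uniformity}

Let $\delta_r$ be the supremum of those $\delta_0$ for which \eqref{eq:hub} holds for all $r$-graphs with $\Delta\ge2$ and all $\delta\le\delta_0$. We have shown that $1\le\delta_r\le(1+1/r)^{r+1}$, with equality on the right for $r=3$. We conjecture that equality holds for every $r$, but we have not proved this for $r\ge4$.

Section \ref{sec:three} relies on the fact that two labels in an edge decide whether the third is zero. For larger $r$, an open edge can be completed in many more ways, and a different exposure rule seems necessary. The factor $2$ between Theorems \ref{thm:main}(b) and \ref{thm:sharp}(ii) also remains open.

\appendix

\section{Reduction to labelings}\label{app}

We prove Proposition \ref{prop:red}. Step 2 adapts the shifting argument of Blekherman and Patel \cite{BP}. Step 3 is a form of the adaptive thresholding used in \cite{BGLZ,LZ}. A related reduction to finite templates, for the maximum number of copies of $H$ in a hypergraph with a given number of edges, is due to Kuang, Sun, Wang and Zeng \cite{KSWZ}.

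We use Finner's inequality \cite{Fin} in the following form. If $g_1,\dots,g_k$ are nonnegative functions on a product probability space, and each coordinate is used by at most $\Delta$ of them, then $\int\prod_ig_i\le\prod_i(\int g_i^\Delta)^{1/\Delta}$.

Put $q=p^\Delta$ and $L=\log(1/p)$. Asymptotic notation refers to $p\to0$, and constants may depend on $H$ and $x$. For a symmetric function $U$ with values in $[0,1]$, let
\[
T(U)=p^{-|E|}t(H,p+U)=\sum_{F\subseteq E}p^{-|F|}t(F,U).
\]
Suppose that $0\le U'\le U$, $\int U^2=O(q)$ and $\int(U-U')^2\le\alpha q$. Replacing one factor at a time, and using Finner's inequality with $\Delta\ge2$, we get
\begin{equation}\label{eq:cont}
T(U)-T(U')=O(\alpha^{1/\Delta}).
\end{equation}
We start with $U=\max\{G-p,0\}$, for which $t(H,G)\le p^{|E|}T(U)$ and $\int I_p(p+U)\le xqL$.

\smallskip
\emph{Step 1: removing small values.} Since $I_p''(z)\ge1/z$, we have
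\[
I_p(p+z)\ge\frac{z^2}{2(p+z)}\qquad\text{and}\qquad I_p(p+z)\ge z\bigl(\log(z/p)-1\bigr).
\]
By the first bound, the values $U\le L^{-2}$ contribute $O(q/L)$ to $\int U^2$. By the second, the other values contribute at most $(x+o(1))q$ to $\int U$. Set the values that are at most $L^{-2}$ to zero. By \eqref{eq:cont}, $T$ changes by $o(1)$. Now $\int U\le(x+o(1))q$, and the support of $U$ has measure $O(L^2q)$.

\smallskip
\emph{Step 2: shifting.} Blow $U$ up to $[N]^r$, where $N$ is a multiple of $n$ that is very large in terms of $p$. This does not change $T$, and $U$ is still a function on $r$-sets. Let $T^\circ$ be the part of $T$ that comes from injective maps $V\to[N]$, so that $T-T^\circ=O(p^{-|E|}/N)$. Permute the values of $U$ on $\binom{[N]}r$ so as to maximize
\[
T^\circ(U)-pN^{-r-1}\sum_SU(S)\sum_{i\in S}i.
\]
The subtracted term lies in $[0,p]$, so $T$ decreases by at most $o(1)$.

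Fix $i<j$. For each $(r-1)$-set $S$ that avoids $i$ and $j$, consider moving the larger of $U(S\cup\{i\})$ and $U(S\cup\{j\})$ to $S\cup\{i\}$, and the smaller to $S\cup\{j\}$. Let
\[
\kappa=\sum_S\max\{U(S\cup\{j\})-U(S\cup\{i\}),0\}.
\]
This move lowers the subtracted term by $pN^{-r-1}(j-i)\kappa$.

The injections that use exactly one of $i,j$ are paired by exchanging $i$ and $j$. Their total contribution to $T^\circ$ does not decrease, because $\prod a_k+\prod b_k\le\prod\max(a_k,b_k)+\prod\min(a_k,b_k)$ for nonnegative numbers. The injections that use both lose $O(p^{-|E|}N^{-r-1}\kappa)$ in total, since a loss requires an edge mapped to some $S\cup\{j\}$ and a further vertex mapped to $i$. By maximality, $\kappa=0$ whenever $j-i\ge K_0$, where $K_0$ depends only on $H$ and $p$.

Suppose that $U(i_1,\dots,i_r)>0$ and that all $i_k>2K_0+4r$. Lowering the entries one at a time shows that $U$ is positive on every tuple of distinct numbers $i_k'\le i_k-K_0$ outside $\{i_1,\dots,i_r\}$. There are at least $\prod_k(i_k/2)$ such tuples, so
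\begin{equation}\label{eq:box}
\prod_k(i_k/N)=O(L^2q).
\end{equation}
Set $U$ to zero on the tuples that meet $[2K_0+4r]$. For large $N$ this changes $T$ by $o(1)$, and \eqref{eq:box} now holds on the whole support.

\smallskip
\emph{Step 3: heights.} Let $h(i)=\log(N/i)/\log(1/q)$ and $\rho=\tau/(r+1)$, and let $M$ be a large constant. By \eqref{eq:box}, the heights of every tuple in the support sum to at least $1-o(1)$.

For fixed $\lambda<1$, the average of $(N/i)^\lambda$ over $i\in[N]$ is bounded. Markov's inequality with $\lambda$ close to $1$ then shows that the tuples of total height more than $1+\rho^{M+1}$ have measure $o(q)$. Set $U$ to zero on them.

Each tuple has heights in at most $r$ of the intervals $(\rho^{k+1},\rho^k]$, $1\le k\le M$. So for some $k$, the tuples with a height in this interval contribute $O(q/M)$ to $\int U$. Set $U$ to zero on them as well. By \eqref{eq:cont}, the total loss in $T$ so far is $O(M^{-1/\Delta})+o(1)$. We choose $M$ so that this is less than $\tau/2$.

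Let $R=\{i:h(i)>\rho^k\}$, so that $|R|/N=o(1)$. Let $\Omega=R\cup\{0\}$, and let $\pi\colon[N]\to\Omega$ fix $R$ and send everything else to $0$. Let $\mu$ be the image under $\pi$ of the measure on $[N]^r$ with density $U/q$. With $h(0)=0$ and $\eta=(r+1)\rho^{k+1}=\tau\rho^k$, this is a $\tau$-profile with $|\mu|\le x+o(1)$.

\smallskip
\emph{Step 4: counting.} Fix $F\subseteq E$. Suppose that $v$ lies in fewer than $\Delta$ edges of $F$. Finner's inequality with the additional factor $1_R(x_v)$ shows that the maps with $x_v\in R$ contribute $o(p^{|F|})$ to $t(F,U)$.

Every tuple in the support of $U$ meets $R$. So for each remaining map with a nonzero contribution, $f(v)=\pi(x_v)$ defines a labeling, and $F$ is exactly the set of edges that meet $\supp f$. By Finner's inequality and $U^\Delta\le U$, the maps that give one labeling $f$ contribute at most
\[
\prod_{e\in F}\bigl(q\,\mu(f|_e)\bigr)^{1/\Delta}=p^{|F|}w(f).
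\]
Summing over $F$ and $f$ gives $T(U)\le Z(\mu)+o(1)$, which proves Proposition \ref{prop:red}. \qed

\end{document}
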